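# Accuracy and Conditioning of Residual Whitening in Random Feature Collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual whitening keeps the leading eigenvectors of the interior residual Gram and discards the others. The discarded functions nearly solve the homogeneous equation, and such functions carry the boundary data. We determine whether the retained space can still solve a boundary value problem. For $M$ sine or tanh features, cut level $\tau$, and general variable-coefficient operators, its worst-case error on the native unit ball is at most $\sqrt M\,\tau^\gamma$ with high probability. The exponent is positive for tanh features and arbitrarily close to $1/2$ for sine features. Convergence is derived from the sampling noise of the features, and this noise is indispensable: an arbitrarily small analytic potential added to the Laplacian can force an error of order $\min\{1,\sqrt{M\tau}\}$, up to logarithms. For constant coefficients and sine features the factor $\sqrt M$ disappears, and we obtain the limiting distribution of the large singular values of the whitened boundary-augmented system. Its condition number is $\tau^{-1/2+o(1)}$, a bound that truncation already achieves without whitening.

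## 1 Introduction

Random feature method (RFM) collocation solves a linear partial differential equation by least squares in a randomly generated trial space [3]. The matrices are numerically singular, so a solver must discard or damp part of the coefficient space. Linghu and Wang [9] discard the directions with small interior residual and whiten the remaining ones. A function with small interior residual is an approximate homogeneous solution, however, and homogeneous solutions are needed to meet the boundary conditions. We ask whether the retained space can still approximate the solution, and whether the whitened system is well conditioned when it does.

Consider $Lu=f$ in $\Omega$ and $Bu=g$ on $\partial\Omega$, with features $\varphi_1,\dots,\varphi_M$. Let $(\lambda_j,\mathbf v_j)$ be the decreasingly ordered eigenpairs of the interior residual Gram $G=(\langle L\varphi_i,L\varphi_j\rangle)_{i,j}$. A cut level $\tau>0$ determines the retained rank and whitening map
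$$
r=\#\{j:\lambda_j>M\tau\},\qquad T_r=[\mathbf v_1/\sqrt{\lambda_1},\dots,\mathbf v_r/\sqrt{\lambda_r}].
$$
The whitened solver searches the space $V_r$ of feature expansions whose coefficients lie in the range of $T_r$.

Existing approximation results do not apply to this space. Bach [2] bounds the error of the full feature span on the unit ball of the native space. Ming and Yu [11] prove spectral convergence of RFM in several dimensions, together with ill-conditioning of the untransformed Fourier and tanh matrices. Chen, Luo and Peng [4] give upper and lower error bounds for the full span in Sobolev norms and in the combined interior and boundary residual. The theory of truncated singular value decompositions [1] controls the loss from truncation in the norm that defines the Gram. Here that is the interior residual, which gives no control of boundary values.

The conditioning theorem of [9] likewise concerns the interior block, as its authors point out. Their accuracy tests use the full coefficient space by default. Their experiments show that including the boundary Gram in the whitening lowers the condition number by nearly three orders of magnitude. To our knowledge, neither convergence in $V_r$ nor the growth of the full whitened condition number has been analyzed.

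The main contributions are the following.

1. We prove convergence in $V_r$ for sine and tanh features and for operators with bounded coefficients that satisfy a local injectivity estimate (Theorem 1).
2. We show that too many features can destroy convergence (Theorem 2). For sine features the two results identify the worst-case error $\sqrt{M\tau}\,\tau^{o(1)}$ and a transition at $M=\tau^{-1+o(1)}$. With constant coefficients there is no such transition (Theorem 3).
3. We bound the whitened condition number from below for every collocation set (Corollary 1). For constant coefficients and sine features we determine its exponent and the distribution of the outlying singular values (Theorem 4).

The central step is an inf-sup estimate produced by the fluctuations of the empirical feature distribution. That noise removes degeneracy is the principle of smoothed analysis [12]. We combine the net and small-ball method for rectangular random matrices [10] with the Fourier approach to concentration functions [6]. The entries of our matrix are dependent and its mean is uncontrolled. A product inequality for analytic functions takes the place of independence of the entries.

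Section 2 defines the retained space and states the analytic estimates. Sections 3 and 4 treat accuracy and conditioning, and Section 5 gives the conclusions and open questions.

## 2 Problem formulation and retained trial space

### 2.1 Model problem and feature laws

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $\mu$ its normalized volume measure, and $\nu$ a probability measure on $\partial\Omega$. Let $L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ have order $m\ge1$ and bounded measurable real coefficients. The boundary operator $B$ has bounded coefficients and order at most $m$. Fix an integer $s>m+d/2$ and put $X=H^s(\Omega)$, so that $\sup|Lv|+\sup|Bv|\le C\|v\|_X$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the two $L^2$ norms.

We assume that, on some ball $\Omega_0\subset\Omega$,
$$
\|v\|_{L^2(\Omega_0)}\le C\|Lv\|_{L^2(\Omega_0)},\qquad v\in H_0^m(\Omega_0). \tag{H}
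$$
This holds for every nonzero constant-coefficient operator by Hörmander's inequality [7]. By freezing coefficients on a small ball, it also holds if $L$ is elliptic with continuous leading coefficients near one point.

The features are $\varphi_\theta(x)=\sigma(w\cdot x+b)$. The parameters $\theta_1,\dots,\theta_M$ are independent with the uniform law $\rho$ on $\Theta=[-a,a]^d\times I$. We use the two families of [9]: *sine features*, with $\sigma=\sin$ and $I=[-\pi,\pi]$, and *tanh features*, with $\sigma=\tanh$ and $I=[-a,a]$. For functions on $\Theta$, $\|\cdot\|_2$ is the $L^2(\rho)$ norm and
$$
\langle F,F'\rangle_M=\frac1M\sum_{j=1}^MF(\theta_j)F'(\theta_j).
$$

Define
$$
Eg=\int g(\theta)\varphi_\theta\,d\rho(\theta),\qquad \Phi\mathbf c=M^{-1/2}\sum_{j=1}^Mc_j\varphi_{\theta_j},\qquad A=L\Phi:\mathbb R^M\to L^2(\mu).
$$
The native space is $\mathcal H=E(L^2(\rho))$ with the quotient norm. We have $\|\Phi\mathbf c\|_X\le C|\mathbf c|$ and $G=MA^*A$. With $\zeta_\theta=L\varphi_\theta$, the residual-kernel operator and its empirical version are
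$$
\mathcal T=(LE)(LE)^*=\int\zeta_\theta\otimes\zeta_\theta\,d\rho,\qquad \widehat{\mathcal T}=AA^*.
$$
The eigenpairs of $\mathcal T$ are $(\tau_j,\phi_j)$, in decreasing order.

Throughout, $\tau$ is sufficiently small and
$$
y=\tfrac12\log(1/\tau),\qquad n_*=y/\log y,\qquad M\ge y^{4d+7}. \tag{1}
$$
Constants $c,C>0$ do not depend on $\tau$ or $M$. All $o(\cdot)$ terms refer to $\tau\to0$, uniformly in $M$. If $n/n_*\to\vartheta>0$, then $n!=e^{(\vartheta+o(1))y}$ and $C^n=e^{o(y)}$.

### 2.2 Retained space and truncation error

Let $P$ be the orthogonal projector onto $\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_r\}$, and put $P^\perp=I_M-P$. The retained space and its worst-case error are
$$
V_r=\Phi P\,\mathbb R^M,\qquad \mathcal E=\sup_{\|u\|_{\mathcal H}\le1}\operatorname{dist}_X(u,V_r).
$$
By the definition of $r$,
$$
\|AP\mathbf c\|_\mu\ge\sqrt\tau\,|P\mathbf c|,\qquad \|AP^\perp\|\le\sqrt\tau. \tag{2}
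$$
For $\ell$ in the dual space $X'$, write $F_\ell(\theta)=\ell(\varphi_\theta)$. Call $\ell$ *annihilating* if $\|\ell\|\le1$ and $\ell$ vanishes on $V_r$.

**Lemma 1 (Duality).** *The error $\mathcal E$ is the supremum of $\|F_\ell\|_2$ over annihilating $\ell$. For such $\ell$, the vector $\mathbf c_\ell=M^{-1/2}(F_\ell(\theta_j))_j$ satisfies $P\mathbf c_\ell=0$ and $|\mathbf c_\ell|\le\|F_\ell\|_\infty$.*

*Proof.* The distance from $Eg$ to $V_r$ is the supremum of $\ell(Eg)=\int gF_\ell\,d\rho$ over annihilating $\ell$. Take the supremum over $\|g\|_2\le1$. The identity $\ell(\Phi\mathbf c)=\mathbf c_\ell\cdot\mathbf c$ gives $P\mathbf c_\ell=0$, and the norm bound is immediate. ∎

Fix a boundary weight $\beta>0$. Collocation points $x_i\in\Omega$ and $x_j'\in\partial\Omega$, with probability weights $\omega_i$ and $\omega_j'$, define the assembled matrix $\mathcal A$ and its quadratic form
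$$
\|v\|_{\mathcal A}^2=\sum_i\omega_i|Lv(x_i)|^2+\beta\sum_j\omega_j'|Bv(x_j')|^2.
$$
The population form is $\|v\|_\beta^2=\|Lv\|_\mu^2+\beta\|Bv\|_\nu^2$. In whitened coordinates the Euclidean norm equals $\|Lv\|_\mu$. The singular values of $\mathcal AT_r$ are therefore the min-max values of $\|v\|_{\mathcal A}/\|Lv\|_\mu$ on $V_r$.

**Remark 1 (Computed solution).** Suppose that $\|v\|_\beta\le C\|v\|_{\mathcal A}$ on $V_r$. Let $\widehat v$ be the collocation solution and $v^*\in V_r$ the best approximation to $u$ in $X$. Then $\|\widehat v-v^*\|_{\mathcal A}\le\|u-v^*\|_{\mathcal A}$, and hence $\|u-\widehat v\|_\beta\le C\operatorname{dist}_X(u,V_r)$.

### 2.3 Analytic estimates

Each $F_\ell$ is holomorphic and bounded by $C\|\ell\|$ on a fixed complex neighborhood of $\Theta$. For sine features, any bounded neighborhood may be used. The four lemmas below are proved in Appendix A.

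**Lemma 2 (Inverse inequalities).** *Let $\mathcal K\subset\mathbb R^D$ be $\Theta$ or $\overline\Omega$. Let $f$ be holomorphic and bounded by a fixed constant on a fixed complex neighborhood of $\mathcal K$. Then, with norms taken on $\mathcal K$,*
$$
\|\partial^\alpha f\|_\infty\le C_\alpha y^{2|\alpha|}\max\{\|f\|_\infty,e^{-4y}\}.
$$
*If $\|f\|_\infty\ge e^{-4y}$, then $|f|\ge\|f\|_\infty/2$ on an axis-parallel cube in $\mathcal K$ of side $cy^{-2}$. In particular, $\|f\|_\infty\le Cy^D\|f\|_{L^2}$.*

**Lemma 3 (Products).** *For each $\epsilon\in(0,1)$ there are $\Lambda\ge1$ and $c>0$ such that*
$$
\|F_\ell F_{\ell'}\|_\infty\ge c\,\|F_\ell\|_\infty^{\Lambda}\,\|F_{\ell'}\|_\infty^{1+\epsilon},\qquad \|\ell\|,\|\ell'\|\le1.
$$
*For sine features one may take $\Lambda=1+\epsilon$.*

**Lemma 4 (Characteristic functions).** *Let $f$ be as in Lemma 2, real on $\mathcal K=\Theta$, with $\int f\,d\rho=0$ and $\|f\|_\infty\ge e^{-3y}$. For all real $\lambda$,*
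$$
\Big|\int e^{i\lambda f}d\rho\Big|\le\exp\big(-cy^{-2d-6}\min\{1,\lambda^2\|f\|_\infty^2\}\big).
$$

Let $\mathcal P_n$ be the polynomials in $d$ variables of total degree at most $n$, and put $N_n=\binom{n+d}{d}$. On $\mathcal P_n$, the $\ell^1$ norm of the monomial coefficients, the $X$ norm, and the $L^2$ norm on any fixed bounded open set are equivalent up to factors $C^n$. We use this standard fact without further mention.

**Lemma 5 (Features and polynomials).** *The following statements hold for all sufficiently large $n$.*

(a) *We have $\operatorname{dist}_X(\varphi_\theta,\mathcal P_n)\le\varepsilon_n$ on $\Theta$, where $\varepsilon_n=C^n/n!$ for sine features and $\varepsilon_n=Ce^{-cn}$ for tanh features.*

(b) *For $|\alpha|\le n$ there are $g_\alpha\in L^2(\rho)$, depending on $n$, such that*
$$
\begin{aligned}
\|g_\alpha\|_2&\le C^n\alpha!,&\|Eg_\alpha-x^\alpha\|_X&\le C^n\alpha!/(2n)!&&\text{(sine)},\\
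\|g_\alpha\|_2&\le C_\epsilon^n,&\|Eg_\alpha-x^\alpha\|_X&\le\epsilon^n&&\text{(tanh)},
\end{aligned}
$$
*where $\epsilon>0$ may be prescribed. In particular, $\mathcal H$ is dense in $H^s(\Omega)$ for every $s$.*

(c) *For $K=N_{n-2m}$, we have $\sqrt{\tau_K}\ge C^{-n}/n!$ for sine features and $\sqrt{\tau_K}\ge C^{-n}$ for tanh features.*

We also use the cone
$$
\mathcal F_y=\{F_\ell:\|\ell\|\le e^y\|F_\ell\|_2\}.
$$
Lemma 2 gives $\|F\|_\infty\le Cy^{d+1}\|F\|_2$ on $\mathcal F_y$.

## 3 Accuracy theory

We first show that an annihilating functional is almost orthogonal, in the empirical inner product, to a fixed space of test functions. We then show that sampling noise prevents such orthogonality unless $F_\ell$ is small.

### 3.1 Concentration and eigenspace alignment

The mean of $M$ independent copies of a Hilbert-space random vector of norm at most $H$ lies within
$$
CH\sqrt{y/M} \tag{3}
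$$
of its expectation with probability at least $1-\tau$. This follows from the second-moment identity and the bounded-differences inequality.

For $\phi\in L^2(\mu)$, put $Z_\phi(\theta)=\langle\phi,\zeta_\theta\rangle_\mu$. This is a function $F_\ell$ with $\|\ell\|\le C\|\phi\|_\mu$, and $\|Z_\phi\|_2^2=\langle\phi,\mathcal T\phi\rangle_\mu$.

**Lemma 6 (Relative concentration).** *We have $\|(\mathcal T+\tau)^{-1/2}\zeta_\theta\|_\mu\le Cy^{d+1}$ on $\Theta$. With probability at least $1-\tau$,*
$$
\chi:=\big\|(\mathcal T+\tau)^{-1/2}(\widehat{\mathcal T}-\mathcal T)(\mathcal T+\tau)^{-1/2}\big\|\le y^{2d+3}M^{-1/2}\le\tfrac12.
$$
*On this event, $\mathcal T+\tau\preceq2(\widehat{\mathcal T}+\tau)$.*

*Proof.* The square of the first norm is the supremum of $Z_\phi(\theta)^2/(\|Z_\phi\|_2^2+\tau)$ over unit $\phi$. If $\|Z_\phi\|_\infty\le e^{-y}$, the quotient is at most one. Otherwise Lemma 2 bounds it by $Cy^{2d+2}$. Now apply (3) in the space of Hilbert–Schmidt operators and use (1). ∎

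Let $W_K=\operatorname{span}\{Z_{\phi_1},\dots,Z_{\phi_K}\}$, which is a deterministic space. The next proof is a relative form of the Davis–Kahan argument [5]. Related bounds for covariance operators appear in [8].

**Lemma 7 (Alignment).** *Suppose that $\tau_K\ge2\tau$. On the event of Lemma 6, every annihilating $\ell$ satisfies*
$$
|\langle F_\ell,z\rangle_M|\le6\chi\,\frac{\tau}{\tau_K}\,\|F_\ell\|_\infty\|z\|_2,\qquad z\in W_K.
$$

*Proof.* Define $J:\mathbb R^K\to L^2(\mu)$ by $J\mathbf e_i=\phi_i/\sqrt{\tau_i}$, and put $S=P^\perp A^*J$. For $z=Z_{J\xi}$ we have $\|z\|_2=|\xi|$, and Lemma 1 gives $\langle F_\ell,z\rangle_M=\mathbf c_\ell\cdot S\xi$. It remains to bound $\|S\|$.

Since $P^\perp$ commutes with $A^*A$,
$$
S\operatorname{diag}(\tau_1,\dots,\tau_K)=A^*AS-P^\perp A^*(\widehat{\mathcal T}-\mathcal T)J.
$$
By (2), $\|A^*AS\|\le\tau\|S\|$, and
$$
\|(\mathcal T+\tau)^{1/2}AP^\perp\|^2\le2\|(\widehat{\mathcal T}+\tau)^{1/2}AP^\perp\|^2\le4\tau^2.
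$$
Also $\|(\mathcal T+\tau)^{1/2}J\|^2\le3/2$. Thus $\tau_K\|S\|\le\tau\|S\|+3\tau\chi$, which proves the claim. ∎

### 3.2 An inf-sup bound from sampling noise

The following result makes no assumption on the angle between the two spaces in $L^2(\rho)$.

**Proposition 1 (Random inf-sup bound).** *Fix $\delta,\eta\in(0,1]$. Let $U$ and $W$ be deterministic finite-dimensional spaces of continuous functions on $\Theta$ with*
$$
\dim U\le N,\qquad 1\le N\le Cy^d,\qquad \dim W\ge(1+\delta)N+1,\qquad W\subset\mathcal F_y.
$$
*Let $\mathcal U\subset U\cap\mathcal F_y$ be a deterministic set of functions of unit $L^2(\rho)$ norm such that*
$$
\|uz\|_\infty\ge e^{-\eta y}\|z\|_2,\qquad u\in\mathcal U,\ z\in W. \tag{4}
$$
*Then, with probability at least $1-e^{-\eta y}$,*
$$
\inf_{u\in\mathcal U}\ \max_{z\in W,\ \|z\|_2=1}\langle u,z\rangle_M\ge M^{-1/2}e^{-8\eta y/\delta}.
$$

*Proof.* Put $R=e^{\eta y}$ and $t=R^{-8/\delta}$. Let $\mathbf z$ be the vector formed by an orthonormal basis of $W$. Since $W\subset\mathcal F_y$, we have $|\mathbf z(\theta)|\le Cy^{d+1}$. Define linear maps on $U$ by
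$$
Yu=M^{-1/2}\sum_{j=1}^Mu(\theta_j)\mathbf z(\theta_j),\qquad \overline Y=\mathbb EY.
$$
We must show that $|Yu|\ge t$ on $\mathcal U$.

*Reduction to a net.* We have $\mathbb E\|Y-\overline Y\|_{\rm HS}^2\le CNy^{2d+2}$. Hence $\|Y-\overline Y\|\le R$ outside an event of probability at most $1/(2R)$. Introduce the deterministic norm
$$
\|u\|_*=\max\{\|u\|_2,\ |\overline Yu|/R\}.
$$
When $\|Y-\overline Y\|\le R$, we have $|Yu|\le2R\|u\|_*$ on $U$, and every $u\in\mathcal U$ with $|Yu|<t$ has $\|u\|_*\le2$.

By volume comparison, the set $\{u\in\mathcal U:\|u\|_*\le2\}$ contains a $t/(2R)$-net in this norm with at most $(1+8R/t)^N\le(R^2/t)^N$ elements. If the conclusion fails, some element $u_0$ of this deterministic net satisfies $|Yu_0|\le2t$.

*Small-ball probability.* Fix $u_0$. The subspace
$$
\Xi=\Big\{\xi:\int u_0\,(\xi\cdot\mathbf z)\,d\rho=0\Big\}
$$
has dimension at least $(1+\delta)N$. Let $P_\Xi$ be its orthogonal projector, and let $\xi$ be a standard Gaussian vector in $\Xi$. Then
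$$
\Pr\{|Yu_0|\le2t\}\le e^2\,\mathbb E\,e^{-|P_\Xi Yu_0|^2/(2t^2)}
\le e^2\,\mathbb E_\xi\Big|\int\exp\Big(\frac{iu_0\,\xi\cdot\mathbf z}{t\sqrt M}\Big)d\rho\Big|^M.
$$
Apply Lemma 4 to $f=e^{-2y}u_0\,\xi\cdot\mathbf z/|\xi|$. This function has mean zero. It is bounded on the complex neighborhood because both factors lie in $\mathcal F_y$, and (4) gives $\|f\|_\infty\ge e^{-2y}/R\ge e^{-3y}$. With $p_0=cy^{-2d-6}$, the $M$th power above is therefore at most
$$
e^{-p_0M}+\exp\big(-p_0|\xi|^2/(Rt)^2\big).
$$
The Gaussian mean of the second term is $(1+2p_0/(Rt)^2)^{-\dim\Xi/2}$. Since $p_0^{-1/2}\le R$ and $R^2t\le1$, this is at most $(R^2t)^{(1+\delta)N}$.

*Union bound.* The probability that some net point satisfies $|Yu_0|\le2t$ is at most
$$
e^2(R^2/t)^N\big(e^{-p_0M}+(R^2t)^{(1+\delta)N}\big)\le e^2\exp\big(Cy^{d+1}-cy^{2d+1}\big)+e^2R^{-2N}.
$$
This is less than $1/(2R)$ for large $y$. ∎

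### 3.3 Convergence for general operators

**Theorem 1 (Accuracy of the retained space).** *Assume* (H) *and* (1). *For sine features, let $\gamma\in(0,1/2)$ be arbitrary. For tanh features, let $\gamma>0$ be sufficiently small, depending on the fixed data. With probability at least $1-\tau^c$,*
$$
\mathcal E\le\sqrt M\,\tau^\gamma.
$$

*Proof.* We use parameters $n,K,\varrho$ and fixed $\delta,\eta\in(0,1]$, to be chosen below. Put $t=e^{-8\eta y/\delta}$, and let $\Lambda$ be given by Lemma 3 with $\epsilon=\eta/3$. We require
$$
n\le Cy,\quad K\ge(1+\delta)N_n+1,\quad \tau\le t^2\tau_K,\quad \varrho\ge\max\{\varepsilon_n,e^{-y}\},\quad \varrho^{\Lambda-1}\ge e^{-\eta y/3}. \tag{5}
$$

Let $\Pi$ be the orthogonal projector of $X$ onto $\mathcal P_n$. Set $W=W_K$ and
$$
U=\{F_{\ell\circ\Pi}:\ell\in X'\},\qquad
\mathcal U=\Big\{\frac{F_{\ell\circ\Pi}}{\|F_{\ell\circ\Pi}\|_2}:\|\ell\|\le1,\ \|F_{\ell\circ\Pi}\|_2\ge\varrho\Big\}.
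$$
Then $\dim U\le N_n$, and (5) implies $\mathcal U\subset\mathcal F_y$ and $W\subset\mathcal F_y$. For $u\in\mathcal U$ and unit $z\in W$, both $\varrho u$ and $e^{-y}z$ come from functionals of norm at most one. Lemma 3 gives
$$
\|uz\|_\infty\ge c\varrho^{\Lambda-1}e^{-\eta y/3}\ge e^{-\eta y}.
$$
Thus Proposition 1 applies. We work on the intersection of its event with that of Lemma 6.

Let $\ell$ be annihilating and put $F=F_{\ell\circ\Pi}$, so that $\|F_\ell-F\|_\infty\le\varepsilon_n$. If $\|F\|_2\ge\varrho$, then $\|F_\ell\|_\infty\le Cy^{d+1}\|F\|_2$. Proposition 1 and Lemma 7 give a unit $z\in W$ with
$$
\frac{t\|F\|_2}{\sqrt M}\le\langle F,z\rangle_M
\le6\chi t^2\|F_\ell\|_\infty+\varepsilon_n\|z\|_\infty
\le Cy^{3d+4}\frac{t^2\|F\|_2}{\sqrt M}+Cy^{d+1}\varepsilon_n.
$$
Since $t$ is exponentially small in $y$, the first term on the right can be absorbed. Including the case $\|F\|_2<\varrho$, Lemma 1 yields
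$$
\mathcal E\le2\varrho+Cy^{d+1}\sqrt M\,\varepsilon_n/t. \tag{6}
$$

*Sine features.* Fix $\delta\in(0,1/4)$ and take
$$
n=\lfloor(1-2\delta)n_*\rfloor,\quad K=N_{\lfloor(1-\delta)n_*\rfloor-2m},\quad \eta=\delta^2/16,\quad \varrho=\varepsilon_n.
$$
Then $K/N_n\to((1-\delta)/(1-2\delta))^d>1+\delta$, while $t=e^{-\delta y/2}$ and $\Lambda-1=\eta/3$. Lemma 5 gives
$$
\varepsilon_n=e^{-(1-2\delta+o(1))y},\qquad \tau/\tau_K\le e^{-(2\delta+o(1))y}.
$$
Hence (5) holds, and (6) gives $\mathcal E\le\sqrt M\,\tau^{(1-3\delta)/2}$. The number $\delta$ may be arbitrarily small.

*Tanh features.* Take $\delta=1$, $n=\lfloor c_0y\rfloor$ and $K=N_{3n-2m}$. By Lemma 5(c), we can choose $c_0>0$ so small that $\tau_K\ge e^{-y}$. Then $K/N_n\to3^d$ and $\varepsilon_n\le e^{-c_1y}$ for some $c_1\in(0,1]$. Take $\eta=c_1/16$ and $\varrho=e^{-\eta y/(3\Lambda)}$, so that $t=e^{-c_1y/2}$. Again (5) holds, and (6) gives $\mathcal E\le2\varrho+\sqrt Me^{-c_1y/3}$. ∎

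Since $\mathcal H$ is dense in $X$, every $u\in X$ is approximated in probability whenever $\sqrt M\,\tau^\gamma\to0$.

### 3.4 Failure for large feature counts

The bound of Theorem 1 deteriorates as features are added, because the sampling noise decreases. The next result shows that this deterioration can occur.

**Theorem 2 (Obstruction).** *Use either feature family. Let $L_0$ satisfy* (H), *have coefficients in $C^\infty(\overline\Omega)$, and annihilate a strictly positive $h_0\in C^\infty(\overline\Omega)$. For every $k\in\mathbb N$ and $\epsilon>0$ there are a smooth $q$ with $\|q\|_{C^k}<\epsilon$ and a function $h\in\mathcal H$ with the following properties. The operator $L=L_0+q$ satisfies* (H) *and $Lh=0$. With probability at least $1-2\tau$, its retained space satisfies*
$$
\|h-v\|_\mu+\frac{y^{d+2}}{\sqrt{M\tau}}\,\|Lv\|_\mu\ge c\qquad\text{for all }v\in V_r. \tag{7}
$$
*Consequently, $\mathcal E\ge c'\min\{1,\ y^{-d-2}\sqrt{M\tau}\}$.*

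*Proof.* For $\psi\in L^2(\mu)$, put $F_\psi(\theta)=\langle\psi,\varphi_\theta\rangle_\mu$. These functions form the range of the adjoint of $E:L^2(\rho)\to L^2(\mu)$, so they are dense in $(\ker E)^\perp$. The map $E$ is bounded into every Sobolev space on $\Omega$. By Lemma 5(b), the functions $EF_\psi$ are therefore dense in each of these spaces.

Choose $h=EF_\psi$ close to $h_0$ in $C^{k+m}(\overline\Omega)$, and set $q=-L_0h/h$. If the approximation is close enough, then $h>0$, $\|q\|_{C^k}<\epsilon$, and (H) persists. By construction,
$$
\int F_\psi(\theta)\zeta_\theta\,d\rho=Lh=0.
$$

Put $\mathbf c_\psi=M^{-1/2}(F_\psi(\theta_j))_j$. Then $A\mathbf c_\psi$ is an average of independent centered vectors. By Lemma 6 and (3), with probability at least $1-2\tau$,
$$
|P\mathbf c_\psi|^2\le2\|(\widehat{\mathcal T}+\tau)^{-1/2}A\mathbf c_\psi\|_\mu^2
\le4\|(\mathcal T+\tau)^{-1/2}A\mathbf c_\psi\|_\mu^2\le\frac{Cy^{2d+3}}M.
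$$
The first inequality uses $\lambda/(\lambda+\tau)\ge1/2$ for $\lambda\ge\tau$.

Write $v\in V_r$ as $\Phi\mathbf c$ with $\mathbf c=P\mathbf c$. By (2),
$$
|\langle\psi,v\rangle_\mu|=|P\mathbf c_\psi\cdot\mathbf c|\le Cy^{d+2}(M\tau)^{-1/2}\|Lv\|_\mu.
$$
On the other hand, $\langle\psi,h\rangle_\mu=\|F_\psi\|_2^2>0$. This proves (7). The last assertion follows from $\|Lv\|_\mu=\|L(v-h)\|_\mu\le C\|v-h\|_X$. ∎

**Remark 2 (Transition in the feature count).** For $L_0=-\Delta$ and $h_0=1$, the potential is analytic and the Dirichlet problem remains coercive when $\epsilon$ is small. The population least-squares solution for the data $(0,Bh)$ has $\|Lv\|_\mu^2\le\beta\|Bh\|_\nu^2$, by comparison with $v=0$. By (7), its $L^2$ error is at least $c/2$ once $M\tau\ge Cy^{2d+4}$.

For sine features and $M\asymp\tau^{-\vartheta}$, we therefore have convergence for every operator satisfying (H) if $0<\vartheta<1$. If $\vartheta>1$, convergence fails for operators arbitrarily close to the Laplacian. A fixed threshold on $\lambda_j/\lambda_1$, as used in [9], corresponds to a fixed $\tau$ because $\lambda_1/M\to\tau_1$. It enters the second regime as $M\to\infty$. The error floor depends on $q$ and may be small, but it does not depend on the threshold.

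### 3.5 Constant coefficients

**Theorem 3 (Accuracy uniformly in the feature count).** *For sine features and a constant-coefficient operator, with probability at least $1-\tau$,*
$$
\mathcal E\le y^C\sqrt\tau.
$$

*Proof.* Write $L=p(\partial)$ and $\widetilde L=p(-\partial)$. Then $\widetilde LL\varphi_\theta=|p(iw)|^2\varphi_\theta$. For annihilating $\ell$ with $F_\ell\ne0$,
$$
\frac1M\sum_{j=1}^M|p(iw_j)|^2F_\ell(\theta_j)^2=\ell(\widetilde LA\mathbf c_\ell). \tag{8}
$$
The function $A\mathbf c_\ell/\|F_\ell\|_\infty$ is bounded by $C$ on a complex neighborhood of $\overline\Omega$. Its $L^2(\mu)$ norm is at most $\sqrt\tau$, by Lemma 1 and (2). Lemma 2 therefore bounds the right side of (8) by $y^C\sqrt\tau\,\|F_\ell\|_\infty$.

We may assume $\|F_\ell\|_\infty\ge\sqrt\tau$. By Lemma 2, $|F_\ell|\ge\|F_\ell\|_\infty/2$ on a cube of side $cy^{-2}$. The fixed nonzero polynomial $|p(iw)|^2$ has degree $2m$. Rescaling and equivalence of norms show that it is at least $cy^{-4m}$ on a subcube of comparable side.

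Partition $\Theta$ into $O(y^{2d+2})$ congruent boxes, so small that each such subcube contains one of them. By Chernoff's bound and (1), with probability at least $1-\tau$ every box receives at least half its expected number of parameters. On this event, which does not depend on $\ell$, the left side of (8) is at least $cy^{-4m-2d-2}\|F_\ell\|_\infty^2$. Hence $\|F_\ell\|_\infty\le y^C\sqrt\tau$, and Lemma 1 applies. ∎

## 4 Conditioning theory

An accurate retained space contains approximate homogeneous solutions. Whitening rescales them to unit interior residual, which makes their boundary values large.

### 4.1 A lower bound for every collocation set

The following statement covers the Poisson, variable-coefficient diffusion and convection–diffusion operators tested in [9].

**Corollary 1 (Assembled condition number).** *Assume* (H), *$L1=0$, and Dirichlet boundary conditions. For every $\gamma\in(0,1/2)$ with sine features, and for some $\gamma>0$ with tanh features, the following holds with probability at least $1-\tau^c$. Simultaneously for all collocation points and weights,*
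$$
\kappa_2(\mathcal AT_r)\ge M^{-1/2}\tau^{-\gamma},
$$
*where $\kappa_2=\infty$ if the columns are dependent.*

*Proof.* Apply Lemma 5(b) with $\alpha=0$. For sine features, take $n=\lceil n_*\rceil$. For tanh features, take $\epsilon=1/2$ and $n=\lfloor cy\rfloor$ with $c$ small. Theorem 1 then gives $v\in V_r$ with
$$
\|1-v\|_X\le\|1-Eg_0\|_X+\mathcal E\|g_0\|_2\le e_0:=\sqrt M\,\tau^{\gamma'}.
$$
Here $\gamma'>0$, and $\gamma'$ is arbitrarily close to $1/2$ for sine features.

If $e_0$ is below a fixed small constant, then $\|v\|_{\mathcal A}\ge\sqrt\beta/2$ and $\|Lv\|_\mu\le Ce_0$. The largest singular value is then at least $c/e_0$. On the event of Lemma 6, $\|A\mathbf v_1\|_\mu^2\ge\tau_1/2-\tau$, while $\|\Phi\mathbf v_1\|_{\mathcal A}\le C$. The smallest singular value is thus at most $C$.

It follows that $\kappa_2\ge c/e_0$, and for larger $e_0$ this bound is trivial. Choosing $\gamma<\gamma'$ absorbs the constant. ∎

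### 4.2 Distribution of the outlying singular values

Let $G_b=(\langle B\varphi_{\theta_i},B\varphi_{\theta_j}\rangle_\nu)_{i,j}$. Denote by $\varsigma_1\ge\dots\ge\varsigma_r\ge1$ the square roots of the eigenvalues of $T_r^\top(G+\beta G_b)T_r$. They are the min-max values of $\|v\|_\beta/\|Lv\|_\mu$ on $V_r$. We assume that the boundary value problem is stable in the sense that
$$
\|v\|_\mu\le C\|v\|_\beta,\qquad v\in X. \tag{S}
$$
By duality, this holds for uniquely solvable second-order elliptic Dirichlet problems with constant coefficients on smooth or convex domains, with $\nu$ the normalized surface measure.

**Theorem 4 (Whitened spectrum).** *Use sine features, and let $L$ have constant coefficients and satisfy* (S). *On the event of Theorem 3,*
$$
r=(1+o(1))\frac{n_*^d}{d!},\qquad \frac{\varsigma_1}{\varsigma_r}=\tau^{-1/2+o(1)}.
$$
*Moreover, for each fixed $t\in(0,1)$,*
$$
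\#\{j:\varsigma_j>\tau^{-t/2}\}=(1+o(1))\,\frac{m}{(d-1)!}\big((1-t)n_*\big)^{d-1}. \tag{9}
$$

*Proof.* Fix $R\ge1$. Uniformly over real entire functions $h$,
$$
|\partial^\alpha h(0)|\le R^{|\alpha|}\ \text{ for all }\alpha\quad\Longrightarrow\quad\operatorname{dist}_X(h,V_r)\le e^{-y+o(y)}. \tag{10}
$$
Indeed, take $n=\lceil n_*\rceil$ and $g=\sum_{|\alpha|\le n}\partial^\alpha h(0)g_\alpha/\alpha!$. Lemma 5(b) gives $\|g\|_2\le C^n$ and $\|h-Eg\|_X\le C^n/n!$, and Theorem 3 applies to $Eg$.

*Rank.* Let $k=\lfloor(1-\epsilon)n_*\rfloor$. A polynomial in $\mathcal P_k$ of unit coefficient norm has $X$ norm at least $C^{-k}$. By (10), its distance to $V_r$ is at most $k!\,e^{-y+o(y)}=e^{-(\epsilon+o(1))y}$. The orthogonal projector onto $V_r$ is thus injective on $\mathcal P_k$, so $r\ge N_k$.

For $k=\lceil(1+\epsilon)n_*\rceil$, Lemma 5(a) places $A$ within $C\varepsilon_k<\sqrt\tau$ of an operator of rank at most $N_k$. Hence $r\le N_k$. Letting $\epsilon\to0$ gives the asymptotics of $r$.

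*Cauchy data.* Rotate coordinates so that the coefficient $a_*$ of $\partial_d^m$ is nonzero. This only changes $R$ in (10). Write $v_\alpha=\partial^\alpha v(0)$, and call the $v_\alpha$ with $\alpha_d<m$ the Cauchy data. The number of Cauchy data of order at most $k$ is
$$
D_k=N_k-N_{k-m}\sim\frac{mk^{d-1}}{(d-1)!}.
$$
The equation $Lv=f$ is the Cauchy–Kovalevskaya recursion
$$
a_*v_{\alpha+m\mathbf e_d}=f_\alpha-\sum_{|\alpha'|\le m,\ \alpha_d'<m}a_{\alpha'}v_{\alpha+\alpha'}.
$$
Put $R=1+(1+\sum|a_{\alpha'}|)/|a_*|$, and let $(b_j)$ be nondecreasing. Suppose that the Cauchy data and the $f_\alpha$ are bounded by $b_{|\alpha|}$ up to some order, possibly infinite. Induction on the last index gives, up to the same order,
$$
|v_\alpha|\le R^{\alpha_d}b_{|\alpha|}. \tag{11}
$$

*Lower count.* Fix $0<\epsilon<\min\{t,1-t\}$ and let $k=\lfloor(1-t-\epsilon)n_*\rfloor$. The power-series solutions of $Lh=0$ whose Cauchy data vanish above order $k$ form a space of dimension $D_k$. Normalize such an $h$ so that the maximum of $|h_\alpha|/|\alpha|!$ over its Cauchy data is one. By (11), $|h_\alpha|\le R^{|\alpha|}k!$ for all $\alpha$. Thus $h$ is entire, and by (10) its orthogonal projection $v$ onto $V_r$ satisfies
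$$
\|h-v\|_X\le e^{-(t+\epsilon+o(1))y}.
$$

The Taylor polynomial of $h$ of degree $n=\lceil n_*\rceil$ has a coefficient of modulus at least one. The remainder is at most $C^nk!/n!=e^{-(t+\epsilon+o(1))y}$. Hence $\|h\|_\mu\ge e^{-o(y)}$, and the same bound holds for $v$. In particular, the projection is injective on this space. By (S) and $Lh=0$,
$$
\|v\|_\beta/\|Lv\|_\mu\ge e^{(t+\epsilon+o(1))y}>\tau^{-t/2}.
$$
The count in (9) is therefore at least $D_k$.

*Upper count.* Now let $k=\lceil(1-t+\epsilon)n_*\rceil$. The functions in $V_r$ whose Cauchy data vanish up to order $k$ form a subspace of codimension at most $D_k$. Take $v=\Phi\mathbf c$ in this subspace, with $\mathbf c=P\mathbf c$ and $\|Lv\|_\mu=1$. By (2), $|\mathbf c|\le e^y$. The Taylor remainders of degree $k$ of $v$ and of $f=Lv$ therefore have $X$ norm at most
$$
H:=C^ke^y/k!=e^{(t-\epsilon+o(1))y}.
$$
The Taylor polynomial of $f$ has $L^2(\mu)$ norm at most $CH$, so $|f_\alpha|\le C^kH|\alpha|!$ for $|\alpha|\le k$. By (11), the $v_\alpha$ obey a bound of the same form. Since $|\alpha|!\le d^k\alpha!$, we obtain
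$$
\|v\|_\beta\le C\|v\|_X\le C^kH<\tau^{-t/2}.
$$
The count is therefore at most $D_k$. Letting $\epsilon\to0$ proves (9).

Finally, for each $t\in(0,1)$ the count (9) is positive and smaller than $r$. Thus $\varsigma_1\ge\tau^{-1/2+o(1)}$ and $1\le\varsigma_r\le\tau^{-o(1)}$. The bound $\varsigma_1\le C\tau^{-1/2}$ follows from (2). ∎

**Remark 3 (Truncation and whitening).** Without whitening, the restriction of $(G+\beta G_b)/M$ to the retained coefficient space has its spectrum in $[\tau,C]$. Truncation alone thus gives a least-squares condition number of at most $C\tau^{-1/2}$. By Theorem 4, interior whitening does not improve this exponent. It does confine the singular values above any fixed level $\tau^{-t/2}$ to $\Theta(r^{1-1/d})$ directions. Both conclusions transfer to $\mathcal AT_r$ whenever $\|\cdot\|_{\mathcal A}$ and $\|\cdot\|_\beta$ are uniformly equivalent on $V_r$.

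## 5 Conclusion and outlook

Truncation by the interior residual Gram yields a convergent trial space for boundary value problems, although the Gram contains no boundary information. For general operators the convergence relies on the fluctuations of a finite feature sample, and it can fail when the sample is too large for the cut level. For sine features the worst-case error is $\sqrt{M\tau}\,\tau^{o(1)}$ in the range $M\tau\le1$. The retained approximate homogeneous solutions make the full whitened system ill conditioned.

These results support the boundary-aware variant proposed in [9], provided that the augmented Gram $G+\beta G_b$ is used for the truncation as well as the whitening. The population condition number is then one, and truncation changes $\Phi\mathbf c$ by at most $\sqrt\tau\,|\mathbf c|$ in the full residual norm.

The analysis is asymptotic and does not predict the constants at the thresholds used in computations. The power of $y$ in (1) has not been optimized. For tanh features we have proved only that a positive exponent exists in Theorem 1. Whether every exponent below $1/2$ is admissible remains open.

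## Appendix A. Proofs of the analytic estimates

Let $\mathcal B_R$ be the closed region bounded by the Bernstein ellipse with foci $\pm1$ and parameter $R>1$. If $f$ is holomorphic near $\mathcal B_R$, the three-circles theorem applied to $f((z+z^{-1})/2)$ gives
$$
\max_{\mathcal B_{R^t}}|f|\le\Big(\max_{[-1,1]}|f|\Big)^{1-t}\Big(\max_{\mathcal B_R}|f|\Big)^t,\qquad 0<t<1. \tag{12}
$$

*Proof of Lemma 2.* Each point of $\mathcal K$ is the vertex of a finite circular cone in $\mathcal K$ congruent to a fixed one. Restrict $f$ to a segment of fixed length issuing from the vertex within the cone, and parametrize it by $[-1,1]$. The restriction is holomorphic and bounded near a fixed $\mathcal B_R$.

By (12) with $t=1/y$, it is bounded by $C\max\{\|f\|_\infty,e^{-4y}\}$ on $\mathcal B_{R^{1/y}}$. This region contains discs of radius $cy^{-2}$ about $\pm1$. Cauchy's estimate bounds the directional derivatives of each order for all directions in the cone. Equivalence of norms on homogeneous polynomials then bounds all partial derivatives of that order.

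For the second assertion, apply the gradient bound on the cone at a maximum point of $|f|$. We obtain $|f|\ge\|f\|_\infty/2$ on the part of the cone within distance $cy^{-2}$ of the vertex. This part contains a cube of comparable side. ∎

*Proof of Lemma 3.* Parametrize by $[-1,1]$ the segment in $\Theta$ from a maximum point of $|F_\ell|$ to one of $|F_{\ell'}|$. Both restrictions are holomorphic near $\mathcal B_R$ and bounded there by a constant $C_R$. Here $R$ is fixed for tanh features and arbitrary for sine features. Dividing by $C_R$ gives functions $f,g$ bounded by one, which we may assume nonzero.

Choose $t$ with $(1-t)(1+\epsilon/3)=1$. Let $\omega_\pm$ be the harmonic measures of the interior of $\mathcal B_{R^t}$ at $\pm1$. Harnack's inequality gives $\omega_+\le H\omega_-$ for a constant $H\ge1$. By (12), subharmonicity, and $\log|f|\le0$,
$$
(1-t)\log\max_{[-1,1]}|fg|\ge\int\log|f|\,d\omega_++\int\log|g|\,d\omega_+\ge H\log|f(-1)|+\log|g(1)|.
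$$
This proves the lemma with $\Lambda=H(1+\epsilon/3)$.

As $R\to\infty$, the region $\mathcal B_{R^t}$ contains arbitrarily large discs about the origin, so $H\to1$. For sine features we may therefore take $H\le1+\epsilon/3$, and $(1+\epsilon/3)^2\le1+\epsilon$. ∎

*Proof of Lemma 4.* Since $f$ has mean zero, some partial derivative satisfies $H:=\|\partial_if\|_\infty\ge c\|f\|_\infty$. Lemma 2, applied to $\partial_if$, gives a cube of side $h=cy^{-2}$ on which $\partial_if$ has constant sign and modulus between $H/2$ and $H$.

Every interval $J$ satisfies $\int_J(1-\cos v)\,dv\ge c|J|\min\{1,|J|^2\}$. For $\lambda\ne0$ and any phase $\phi$, substitute $v=\lambda f-\phi$ along each segment of the cube in the $i$th direction. This gives
$$
\int\big(1-\cos(\lambda f-\phi)\big)\,d\rho\ge ch^{d+1}\min\{1,\lambda^2H^2h^2\}\ge ch^{d+3}\min\{1,\lambda^2\|f\|_\infty^2\}.
$$
Choose $\phi$ to be the argument of $\int e^{i\lambda f}d\rho$, and use $1-x\le e^{-x}$. ∎

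*Proof of Lemma 5.* (a) For sine features, use the Taylor polynomial in $x$. For tanh features, use a Chebyshev partial sum of $\tanh$ on a fixed interval containing all values of $w\cdot x+b$. These sums converge geometrically in $C^s$.

(b) For the sine, $\|\sigma^{(k)}\|_{L^2(I)}=\sqrt\pi$. For tanh we claim that
$$
\|\sigma^{(k)}\|_{L^2(I)}\ge C^{-k-1}k!. \tag{13}
$$
The functions $f_k=\tanh^{(k)}/k!$ are uniformly bounded on $\mathbb R$ by Cauchy's estimate, and $f_k'=(k+1)f_{k+1}$. For odd $k$, the partial fraction expansion of $\tanh$ gives
$$
|f_k(0)|=2\sum_{j\ge0}\big(\pi(j+\tfrac12)\big)^{-k-1}\ge2(2/\pi)^{k+1}.
$$
Hence $|f_k|\ge(2/\pi)^{k+1}$ on a subinterval of $I$ of length $C^{-k}$. On the same interval, $f_{k-1}$ is monotone with slope of at least that modulus. This proves (13) for both parities.

Let $q_\alpha\in\mathcal P_{2n}$ represent, in $L^2([-1,1]^d)$, the functional on $\mathcal P_{2n}$ that extracts the coefficient of $w^\alpha$. Its norm is at most $C^n$. For $0<\delta\le\min\{a,1\}$ and $k=|\alpha|$, define $g_\alpha$ by
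$$
g_\alpha\,d\rho=\alpha!\,\delta^{-k-d}\,q_\alpha(w/\delta)\,\mathbf 1_{\{|w|_\infty\le\delta\}}\,\frac{\sigma^{(k)}(b)}{\|\sigma^{(k)}\|_{L^2(I)}^2}\,dw\,db.
$$
Its $L^1(\rho)$ norm is at most $C^n\delta^{-n}\alpha!/\|\sigma^{(k)}\|_{L^2(I)}$. Its $L^2(\rho)$ norm obeys the same bound with an additional factor $\delta^{-d/2}$. Expand
$$
\sigma(w\cdot x+b)=\sum_{|\alpha'|\le2n}\sigma^{(|\alpha'|)}(b)\,\frac{x^{\alpha'}w^{\alpha'}}{\alpha'!}+\mathcal R_\theta(x).
$$
The sum integrates against $g_\alpha\,d\rho$ to exactly $x^\alpha$.

For sine features, fix $\delta$ and use $\|\mathcal R_\theta\|_X\le C^n/(2n)!$. For tanh features and small $\delta$, the remainder is at most $C(C\delta)^{2n}$ on a fixed complex neighborhood of $\overline\Omega$, and hence also in $X$. By (13), $\|Eg_\alpha-x^\alpha\|_X\le(C\delta)^n$, with $C$ independent of $\delta$. It remains to take $C\delta\le\epsilon$. The density assertion follows because polynomials are dense in $H^s(\Omega)$.

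(c) Let $q_0$ be a nonzero quadratic polynomial vanishing on $\partial\Omega_0$. The space $q_0^m\mathcal P_{n-2m}$ has dimension $K$, and its elements restrict to $H_0^m(\Omega_0)$. For $v=\sum b_\alpha x^\alpha$ in this space, (H) gives
$$
\|Lv\|_\mu\ge C_1^{-n}\sum|b_\alpha|.
$$
Put $g_v=\sum b_\alpha g_\alpha$. By (b), with $\epsilon<1/(2C_1)$ in the tanh case, we have for large $n$
$$
\|LEg_v\|_\mu\ge\tfrac12C_1^{-n}\sum|b_\alpha|,\qquad \|g_v\|_2\le\max_\alpha\|g_\alpha\|_2\sum|b_\alpha|.
$$
The min-max principle gives the stated lower bounds for $\sqrt{\tau_K}$, which is the $K$th singular value of $LE$. ∎
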